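# A SHORT CONVERGENCE PROOF FOR A CORRECTED FORM OF THE POLAK–MAYNE–WARDI PHASE I – PHASE II ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the convergence theorem of Polak, Mayne and Wardi for their implementable phase I – phase II method. The theorem concerns inequality constrained problems with semi-smooth functions. It asserts that, under a constraint qualification, every point at which the method jams or accumulates is a feasible F. John point. The algorithm in their 1981 memorandum needs two small corrections, and examples show that the theorem fails if either is omitted. For the corrected algorithm we obtain the original conclusion from the original hypotheses. We also recover their general convergence theorem for conceptual phase I – phase II methods, for which locally Lipschitz functions suffice.

## Introduction

Descent methods for locally Lipschitz functions rest on ideas from the 1970s. Goldstein [G2] obtained a descent direction from the shortest convex combination of the generalized gradients in a ball. Lemaréchal [L2] and Wolfe [W1] showed how to improve a trial direction by adding one generalized gradient at a time. Mifflin [M1, M2] introduced semi-smooth functions, for which the next gradient can be found by a finite search, and gave an algorithm for constrained problems. More recently, the finite search has been studied in [G1, K2], and Grimmer and Jia [G3] have obtained complexity bounds for constrained problems with a feasible starting point and fixed tolerances.

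Polak, Mayne and Wardi [P2] combined these ideas with the phase I – phase II methods of [P3]. Their algorithm may start at an infeasible point, and its direction mixes two nearest-point vectors. Its convergence theorem, [P2, Theorem 4.1], is the culminating result of their paper, and theirs is the only proof of it known to us. That proof compares the algorithm with a conceptual one. It uses the semicontinuity of smeared gradients, Berge's maximum theorem, an optimality function, a concavity argument and Wolfe's contraction estimate, and it ends with five separate cases.

The proof below needs no conceptual algorithm and no optimality function. It rests on two observations.

1. Near a nonstationary point, a single convex set separated from the origin controls every vector pair the algorithm can produce at a suitable smearing radius. Hence that radius is never discarded (Lemma 2.1).
2. The weighted mean of the squared lengths of the two vectors falls by a fixed amount whenever a gradient is added. Hence one computation terminates all three inner loops (Lemma 4.2).

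The second observation is Wolfe's computation, applied to both vectors at once. It also fills a gap: at infeasible points, [P2] applies Wolfe's estimate to one of the two vectors, although the new gradient has been tested only against their mixture. The other ingredients are Polak's monotonicity argument [P1] and the bisection argument of [M2, P2]. Both are known, and we prove them in a few lines.

The theorem is false for the algorithm exactly as printed. Apart from misprints, two corrections are needed: the current nearest point must be kept when a gradient is added, and an infeasible trial point must not be accepted at a feasible iterate. Section 5 gives the details and the counterexamples. All references to [P2] are to the 1981 memorandum; we have not examined the journal version.

The main proof occupies Sections 1, 2 and 4. Section 3, which it does not use, derives Theorems 3.1 and 3.2 of [P2]. We do not treat exact penalty methods.

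## 1. Preliminary Results

Throughout, $f,\psi:\mathbb R^n\to\mathbb R$ are locally Lipschitz, and the problem is

$$\min\{f(x)\mid \psi(x)\le 0\}. \tag{1.1}$$

Several constraints $g^j\le0$ are covered by $\psi=\max_j g^j$. We write $B(x,\varepsilon)$ for a closed ball, $\partial F$ for Clarke's generalized gradient, and

$$\partial_\varepsilon F(x)\triangleq \operatorname{co}\bigcup_{y\in B(x,\varepsilon)}\partial F(y)$$

for the smeared gradient, a compact convex set [G2]. The point of least norm in a nonempty compact convex set $S$ is $\operatorname{Nr}S$. It satisfies

$$\langle \xi,\operatorname{Nr}S\rangle\ge\|\operatorname{Nr}S\|^2\quad\text{for all }\xi\in S. \tag{1.2}$$

We use three standard facts about a locally Lipschitz function $F$.

**Fact 1.1** [C1]: The sets $\partial F(x)$ are nonempty, convex and compact, and are uniformly bounded for $x$ in a bounded set. Given $x$ and $c>0$, we have $\partial F(y)\subset\partial F(x)+B(0,c)$ for all $y$ near $x$. ¤

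**Fact 1.2** [L1]: Given $x$ and $y$, we have $F(y)-F(x)=\langle\xi,y-x\rangle$ for some $z\in[x,y]$ and $\xi\in\partial F(z)$. ¤

**Fact 1.3** [M1]: If $F$ is semi-smooth, its directional derivatives $dF(z;d)$ exist, and $\langle\xi_k,d\rangle\to dF(z;d)$ whenever $t_k>0$, $t_k\to0$ and $\xi_k\in\partial F(z+t_kd)$. ¤

**Definition 1.1:** For $\varepsilon\ge0$, let $T(x,\varepsilon)$ be the set of functions that contains $f$ if $\psi(x)\le0$ and contains $\psi$ if $\psi(x)\ge-\varepsilon$. Let

$$Q(x,\varepsilon)\triangleq\operatorname{co}\bigcup_{F\in T(x,\varepsilon)}\partial_\varepsilon F(x),\qquad P(x,\varepsilon)\triangleq\operatorname{co}\big(\partial_\varepsilon f(x)\cup Q(x,\varepsilon)\big).$$

We call $x$ *stationary* if $0\in Q(x,0)$. ¤

Both sets grow with $\varepsilon$. The set $Q(x,0)$ is $\partial f(x)$, $\operatorname{co}(\partial f(x)\cup\partial\psi(x))$ or $\partial\psi(x)$, according as $\psi(x)$ is negative, zero or positive. The constraint qualification of [P2] is the following.

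**Assumption 1.1:** If $\psi(x)\ge0$, then $0\notin\partial\psi(x)$. ¤

Under this assumption, the stationary points are exactly the feasible F. John points:

$$\psi(x)\le0,\qquad 0\in\operatorname{co}\big(\partial f(x)\cup\partial_0^+\psi(x)\big), \tag{1.3}$$

where $\partial_0^+\psi(x)$ is $\partial\psi(x)$ if $\psi(x)\ge0$ and is empty otherwise. This is our only use of the assumption.

**Definition 1.2:** Let $\sigma\ge0$. We say that $y$ *improves on $x$ by* $\sigma$ if either

(i) $\psi(x)>0$ and $\psi(y)\le\psi(x)-\sigma$, or

(ii) $\psi(x)\le0$, $\psi(y)\le0$ and $f(y)\le f(x)-\sigma$. ¤

**Lemma 1.1** (cf. [P1]): If $x_{i+1}$ improves on $x_i$ by $\sigma_i$ for every $i$, and $\{x_i\}$ has an accumulation point, then $\sigma_i\to0$.

**Proof:** Feasibility, once attained, is kept. So one of the two functions, say $F$, satisfies $F(x_{i+1})\le F(x_i)-\sigma_i$ for all large $i$. The sequence $\{F(x_i)\}$ is eventually monotone and has a convergent subsequence. Hence it converges, and $\sigma_i\to0$. ¤

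## 2. Search Directions and Smearing Levels

Fix $\varepsilon_0,\delta,\gamma>0$, $\alpha,\beta,\nu\in(0,1)$ and $\bar\alpha\in(\alpha,1)$. The numbers $\varepsilon_0,\nu\varepsilon_0,\nu^2\varepsilon_0,\dots$ are called *levels*. Step sizes are taken from $\Lambda\triangleq\{\beta,\beta^2,\dots\}$. As in [P2], the mixing weight is

$$\Gamma(x)\triangleq\exp(-\gamma\max\{\psi(x),0\}).$$

**Definition 2.1:** A *pair* for $(x,\varepsilon)$ consists of vectors $p\in P(x,\varepsilon)$ and $q\in Q(x,\varepsilon)$ with $\langle p,q\rangle\ge0$. Writing $\Gamma=\Gamma(x)$, we associate with it

$$h\triangleq\Gamma p+(1-\Gamma)q,\qquad \theta\triangleq\max\{\Gamma\|p\|,(1-\Gamma)\|q\|\},\qquad V\triangleq\Gamma\|p\|^2+(1-\Gamma)\|q\|^2 .$$

¤

The search direction will be $-h$. We have

$$\theta^2\le\|h\|^2\le V. \tag{2.1}$$

The first inequality holds because the cross term in $\|h\|^2$ is nonnegative, and the second because $\|\cdot\|^2$ is convex.

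**Lemma 2.1:** If $\hat x$ is not stationary, there are a level $\hat\varepsilon$ and a bounded neighborhood $U$ of $\hat x$ such that, for every $x\in U$:

(a) every pair for $(x,\hat\varepsilon)$ has $\theta^2\ge\delta\hat\varepsilon$;

(b) if $\psi(x)<-\hat\varepsilon$, then every point of $B(x,\hat\varepsilon)$ is feasible.

**Proof:** Let $2c>0$ be the distance from $0$ to $Q(\hat x,0)$. The set $C\triangleq Q(\hat x,0)+B(0,c)$ is convex, and its elements have norm at least $c$. Let $w=\Gamma$ if $\psi(\hat x)\le0$, and $w=1-\Gamma$ otherwise. Then $w$ is continuous and $w(\hat x)>0$. By Fact 1.1 and continuity, we can choose a level $\hat\varepsilon$ so small that, for all $y\in B(\hat x,2\hat\varepsilon)$:

- $\partial F(y)\subset C$ for each $F\in T(\hat x,0)$;
- $c^2w(y)^2\ge\delta\hat\varepsilon$;
- if $\psi(\hat x)\ne0$, then $\psi(y)$ has the sign of $\psi(\hat x)$ and $|\psi(y)|>\hat\varepsilon$.

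Let $U\triangleq\{x\in B(\hat x,\hat\varepsilon):|\psi(x)-\psi(\hat x)|\le\hat\varepsilon\}$. Take $x\in U$, so that $B(x,\hat\varepsilon)\subset B(\hat x,2\hat\varepsilon)$.

If $\psi(\hat x)\le0$, only functions in $T(\hat x,0)$ contribute to $P(x,\hat\varepsilon)$, so $p\in C$. If $\psi(\hat x)>0$, then $q\in Q(x,\hat\varepsilon)=\partial_{\hat\varepsilon}\psi(x)\subset C$. In both cases $\theta\ge c\,w(x)$, which gives (a).

If $\psi(x)<-\hat\varepsilon$, then $\psi(\hat x)<0$, so $\psi<0$ on $B(\hat x,2\hat\varepsilon)$. This gives (b). ¤

## 3. Conceptual Algorithms

In this section $f$ and $\psi$ need only be locally Lipschitz. Given vectors $h_i$ and numbers $a_i>0$, consider the process

$$x_{i+1}=x_i-\lambda_ih_i,\qquad \lambda_i=\max\{\lambda\in\Lambda\mid x_i-\lambda h_i\text{ improves on }x_i\text{ by }\alpha\lambda a_i\}. \tag{3.1}$$

**Theorem 3.1:** Let $\{x_i\}$ be an infinite sequence satisfying (3.1). Suppose that each nonstationary point has a neighborhood $U$ and constants $b_1,b_2,b_3>0$ such that $x_i\in U$ implies

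$$a_i\ge b_1,\qquad \|h_i\|\le b_2,\qquad \langle\xi,h_i\rangle\ge a_i\ \text{ for all }\xi\in Q(x_i,b_3). \tag{3.2}$$

Then every accumulation point is stationary, and so satisfies (1.3) if Assumption 1.1 holds.

**Proof:** Suppose that a nonstationary point is an accumulation point, and take its neighborhood $U$ bounded. Choose $t\in\Lambda$ so small that $tb_2\le b_3$, and that a move of length at most $tb_2$ from a point of $U$ changes $\psi$ by at most $b_3$.

For $x_i\in U$, Fact 1.2 gives $F(x_i-th_i)\le F(x_i)-ta_i$ for each $F\in T(x_i,b_3)$. If $\psi$ is not among these functions, then $\psi(x_i)<-b_3$, and $x_i-th_i$ is feasible. Hence $x_i-th_i$ improves on $x_i$ by $ta_i$, and $\lambda_i\ge t$. Thus $\alpha\lambda_ia_i\ge\alpha tb_1$ infinitely often, contrary to Lemma 1.1. ¤

This contains [P2, Theorem 3.1], in which the direction is $-h_i$ and $\delta_i=-a_i$. Hypotheses (i) and (ii) there supply $U$ and $b_1,b_2,b_3$. Conditions (3.7d)–(3.7f) there give (3.2), since $Q(x_i,b_3)\subset Q(x_i,N_3(x_i))$.

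The conceptual Algorithm 3.1 of [P2] uses $p=\operatorname{Nr}P(x_i,\varepsilon)$ and $q=\operatorname{Nr}Q(x_i,\varepsilon)$, which form a pair by (1.2). It selects the largest level with $\theta^2\ge\delta\varepsilon$ and applies (3.1) with $h_i=h$ and $a_i=\|h\|^2$. If no level qualifies, then $x_i$ is stationary by Lemma 2.1, and we stop.

**Corollary 3.1** ([P2, Theorem 3.2]): Under Assumption 1.1, every accumulation point of an infinite sequence constructed in this way satisfies (1.3).

**Proof:** By (1.2) and (2.1), $\langle\xi,h\rangle\ge V\ge\|h\|^2\ge\delta\varepsilon$ for all $\xi\in Q(x_i,\varepsilon)$. Near a nonstationary point, Lemma 2.1 gives $\varepsilon\ge\hat\varepsilon$. So (3.2) holds with $b_1=\delta\hat\varepsilon$, $b_3=\hat\varepsilon$ and $b_2$ given by Fact 1.1. ¤

## 4. Implementable Algorithms

From now on $f$ and $\psi$ are also semi-smooth. The sets $P$ and $Q$ are replaced by polytopes, and new gradients are found by bisection.

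**Lemma 4.1** (cf. [M2, P2, G1, K2]): Let $F$ be semi-smooth, $s>0$ and $s\|h\|\le\varepsilon$. Put

$$\phi(t)\triangleq F(x-th)-F(x)+\alpha t\|h\|^2,$$

and suppose that $\phi(s)>0$. Starting from $[l,r]=[0,s]$, repeat the following two operations.

(i) Take any $\xi\in\partial F(x-rh)$, and stop if $\langle\xi,h\rangle\le\bar\alpha\|h\|^2$.

(ii) Let $m=(l+r)/2$. Replace $r$ by $m$ if $\phi(m)>0$, and replace $l$ by $m$ otherwise.

This procedure stops, and the final $\xi$ belongs to $\partial_\varepsilon F(x)$.

**Proof:** Every $\xi$ lies in $\partial_\varepsilon F(x)$, and $\phi(l)\le0<\phi(r)$ throughout. Suppose that the procedure never stops. The intervals $[l_k,r_k]$ shrink to a point $t$, and $\phi(t)=0$ by continuity. Hence $r_k>t$ for all $k$, and the right derivative of $\phi$ at $t$ is $\lim\phi(r_k)/(r_k-t)\ge0$. By Fact 1.3,

$$\lim\langle\xi_k,h\rangle=-dF(x-th;-h)\le\alpha\|h\|^2 .$$

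Since $\phi(s)>0$ forces $h\ne0$, this limit is less than $\bar\alpha\|h\|^2$. So the test in (i) is eventually met, a contradiction. ¤

The following statement merges the three cases of Algorithm 4.1 of [P2] and includes the two corrections. Section 5 gives the correspondence.

**Algorithm 4.1.**

*Parameters:* as in Section 2.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Put $i=0$.

*Step 1:* Put $x=x_i$ and $\varepsilon=\varepsilon_0$.

*Step 2:* Choose nonempty polytopes $Y$ and $Z$ with

$$Y\subset Q(x,\varepsilon),\qquad Y\subset Z\subset P(x,\varepsilon). \tag{4.1}$$

*Step 3:* Put $p=\operatorname{Nr}Z$ and $q=\operatorname{Nr}Y$, and form $h$ and $\theta$. If $\theta^2<\delta\varepsilon$, replace $\varepsilon$ by $\nu\varepsilon$ and return to Step 2.

*Step 4:* Let $s$ be the largest element of $\Lambda$ with $s\|h\|\le\varepsilon$. If some $F\in T(x,\varepsilon)$ violates

$$F(x-sh)\le F(x)-\alpha s\|h\|^2, \tag{4.2}$$

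obtain $\xi$ from Lemma 4.1, choose new polytopes satisfying (4.1) with $q,\xi\in Y$ and $p\in Z$, and return to Step 3.

*Step 5:* If $\psi(x)<-\varepsilon$ and $\psi(x-sh)>0$, replace $\varepsilon$ by $\nu\varepsilon$ and return to Step 2.

*Step 6:* Let $\lambda$ be the largest element of $\Lambda$ such that $x-\lambda h$ improves on $x$ by $\alpha\lambda\|h\|^2$. Put $x_{i+1}=x-\lambda h$, increase $i$ by one and return to Step 1. ¤

Since $q\in Z$, (1.2) shows that $(p,q)$ is always a pair, so (2.1) applies.

**Lemma 4.2:** For fixed $x$ and $\varepsilon$, Step 4 returns to Step 3 only finitely often.

**Proof:** Let $L$ bound the norms of the elements of $P(x,\varepsilon)$. At each return, (2.1) gives $V\ge\delta\varepsilon$ and $\langle\xi,h\rangle\le\bar\alpha V$. The new $Z$ contains the segment $[p,\xi]$, and the new $Y$ contains $[q,\xi]$. So for every $t\in[0,1]$, the new value $V'$ satisfies

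$$\begin{aligned}
V'&\le\Gamma\|p+t(\xi-p)\|^2+(1-\Gamma)\|q+t(\xi-q)\|^2\\
&\le V+2t\big(\langle\xi,h\rangle-V\big)+4L^2t^2\\
&\le V-2t(1-\bar\alpha)\delta\varepsilon+4L^2t^2 .
\end{aligned}$$

Taking a fixed small $t>0$ shows that each return lowers $V$ by at least a fixed positive amount. But $V\ge0$. ¤

**Theorem 4.1:** Let $f$ and $\psi$ be locally Lipschitz and semi-smooth, and let $x_0$ be arbitrary. If Algorithm 4.1 jams at $x_N$, that is, never produces $x_{N+1}$, then $x_N$ is stationary. If it produces an infinite sequence, every accumulation point is stationary. Under Assumption 1.1, all these points satisfy (1.3).

**Proof:** Whenever Step 6 is reached, $x-sh$ improves on $x$ by $\alpha s\|h\|^2$. Indeed, (4.2) gives the decrease. If $x$ is feasible, then so is $x-sh$, by (4.2) when $\psi(x)\ge-\varepsilon$ and by Step 5 otherwise. Hence $\lambda$ exists and $\lambda\ge s$. Moreover $\|h\|^2\ge\delta\varepsilon$, and either $s=\beta$ or $s\|h\|>\beta\varepsilon$. Therefore $x_{i+1}$ improves on $x_i$ by

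$$\sigma(\varepsilon)\triangleq\alpha\beta\min\{\delta\varepsilon,\ \varepsilon\sqrt{\delta\varepsilon}\},$$

which is positive and increasing in $\varepsilon$.

Now let $\hat x$ be nonstationary, take $\hat\varepsilon$ and $U$ from Lemma 2.1, and suppose that $x_i\in U$. The algorithm visits the levels in decreasing order, and by Lemmas 4.1 and 4.2 it spends finitely many operations on each. By Lemma 2.1, neither Step 3 nor Step 5 can discard $\hat\varepsilon$. So Step 6 is reached with $\varepsilon\ge\hat\varepsilon$, and $x_{i+1}$ improves on $x_i$ by $\sigma(\varepsilon)\ge\sigma(\hat\varepsilon)$.

Thus the algorithm does not jam at $\hat x$, and by Lemma 1.1, $\hat x$ is not an accumulation point. ¤

## 5. Relation to the Printed Algorithm

Algorithm 4.1 of [P2] has $\gamma=1$. At infeasible points, its vectors $h_j^f,h_j^\psi,h_j^\Gamma$ are our $p,q,h$. At feasible points, $h_j^f=p=q=h$. It also stores gradients $\xi_j^f\in\partial_\varepsilon f(x)$ and $\xi_j^\psi\in\partial_\varepsilon\psi(x)$. After correction, it makes the following choices.

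| Case | Steps in [P2] | Polytopes in Step 2 | Polytopes in Step 4 |
|---|---|---|---|
| $\psi(x)<-\varepsilon$ | 3–6, 13 | $Y=Z=\{h_0^f\}$ | $Y=Z=\operatorname{co}\{p,\xi\}$ |
| $-\varepsilon\le\psi(x)\le0$ | 8–13 | $Y=Z=\operatorname{co}\{\xi_0^f,\xi_0^\psi\}$ | $Y=Z=\operatorname{co}\{p,\xi,\xi_j^f,\xi_j^\psi\}$ |
| $\psi(x)>0$ | 14–20 | $Y=\{\xi_0^\psi\}$, $Z=\operatorname{co}\{\xi_0^f,\xi_0^\psi\}$ | $Y=\operatorname{co}\{q,\xi\}$, $Z=\operatorname{co}\{p,q,\xi,\xi_j^f,\xi_{j+1}^f\}$ |

In the last row, $\xi_{j+1}^f$ may require one further bisection (step 18 of [P2]), which is finite by Lemma 4.1.

We have treated the following as misprints: the missing $\alpha$ in (4.3a); the missing minus signs in steps 6, 13 and 18; $h^f_j$ for $h^\psi_j$ in the second entry of step 15; $h^f$ for $h^\Gamma$ in (4.8); and evident slips in symbols and indices. Our bisection starts from $[0,s]$ and uses the strict inequality of (4.2a,b) in [P2], where (2.36) there has a weak one.

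The two substantive corrections are these.

**(A)** The vector $p$ is retained in the last two rows of the table. The printed steps 11, 12 and 19 omit it, although Wolfe's estimate, on which the proof in [P2] relies, requires it. Retaining it is the usual device of aggregate subgradient methods [K1].

**(B)** Step 5 is added. It never acts if $\psi$ has Lipschitz constant at most one.

The following examples show that neither correction can be omitted. All the functions are piecewise linear, hence semi-smooth, and Assumption 1.1 holds.

**Example 5.1** (without (B), the limit may be nonstationary): For $x=(u,v)$, let

$$f(x)=\min\{u+|v|,\ 16u+4\},\qquad\psi(x)=-16u-4 .$$

Take $\varepsilon_0=\delta=1$ and $\alpha=\beta=1/2$. We show that the algorithm can generate

$$x_i=2^{-i}\big(1/8,\ (-1)^i/24\big).$$

At $x_i=(u,v)$ we have $\psi<-1$, and we may take $h=\nabla f(x_i)=(1,(-1)^i)$. Then $\|h\|^2=2$ and $s=1/2$. The trial point is infeasible, but $f\le-2$ there, so (4.2) holds.

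For $|v|\le\lambda\le1/4$, the point $x_i-\lambda h$ is feasible and $f(x_i-\lambda h)-f(x_i)=-2|v|$. In this range Step 6 accepts $\lambda$ exactly when $\lambda\le2|v|=2^{-i}/12$. So $\lambda=2^{-i}/16$, which gives $x_{i+1}$. The limit $0$ is not stationary, since $\psi(0)<0$ and $\partial f(0)=\{1\}\times[-1,1]$. ¤

**Example 5.2** (without (A), the algorithm may jam at a nonstationary point): Let $x_0=0$ and $\delta\varepsilon_0\le1/4$. Write $u_k$ for the coordinates and $e_k$ for the unit vectors, and start with $\xi_0^\psi=e_1$.

(a) *A feasible point.* In $\mathbb R^4$, let $f=u_4$ and $\psi=\max\{u_1,u_2,u_3\}$. The origin is not stationary. The printed step 11 forms $h$ from $e_4$ and the last two gradients of $\psi$. The bisection may return $e_2$ first, and it then returns $e_3,e_1,e_2,\dots$ cyclically. At every pass, one of the first three coordinates of $h$ is zero, so $\psi(-sh)=0$ and (4.2) fails. Since $\|h\|^2\ge1/3$, the level is never reduced.

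(b) *An infeasible point.* In $\mathbb R^3$, let $f=u_3$ and $\psi=c+\max\{u_1,\ u_1+|u_2|-u_3\}$. Take $c>0$ so small that $\Gamma=e^{-c}>\max\{7/8,\,1-\alpha/2\}$, and put $\xi_\pm=(1,\pm1,-1)$.

Initially $p=(1,0,1)/2$, $\|h\|^2\ge1/2$ and $\psi(-sh)-\psi(0)=-s(1-\Gamma)$. So (4.2) fails, and the bisection may return $\xi_+$.

After $\xi_\pm$ is returned, the printed step 19 gives $q=e_1$ and $p=(1,\pm1,1)/3$. Then $\psi(-sh)-\psi(0)=s(4\Gamma/3-1)>0$, and the bisection returns $\xi_\mp$. Since $\theta^2\ge\Gamma^2/3>1/4$, this cycle never ends. ¤
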